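# Thinning linear, non-gaussian causal models to a near-linear number of confounding latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear, non-gaussian causal model with hidden variables can be simplified to a canonical model that makes the same predictions. The canonical model may still contain arbitrarily many hidden variables, and none of them can be removed exactly. We ask how many are needed when a small error is tolerated. We show that with $n$ observed variables, all but $O(n\varepsilon^{-6}\log^6(n/\varepsilon))$ hidden variables can be deleted. Once the constants and the distributions of the survivors are adjusted, the distribution function of every linear combination of the observed variables, under every intervention, changes by at most $\varepsilon$. Nothing is assumed about moments, scales or the graph. The result extends to events described by $k$ linear inequalities, for which we also prove that $\Omega(nk/\varepsilon)$ hidden variables can be necessary.

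## 1 Introduction

A causal model is used to predict how a system behaves, both when left alone and when manipulated. In most observational studies the measured variables share a great many unmeasured causes. A usable model can include only a limited number of them, so one would like to know how much is lost by leaving out the rest.

For linear, non-gaussian, acyclic models (LiNGAM), Hoyer, Shimizu and Kerminen (2006) showed which hidden variables can be left out at no cost. Their reduction ends in a *canonical model*, and by the identifiability of overcomplete independent component analysis (Eriksson and Koivunen, 2004) no further exact reduction is possible. Later work has characterized exact equivalence in growing generality (Salehkaleybar et al., 2020; Dai et al., 2026) and has recovered the number of confounders from cumulants (Schkoda et al., 2024). That number can be arbitrarily large, even with two observed variables.

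Here we show that the picture changes completely once an error is allowed: a nearly linear number of confounders always suffices. We know of no earlier bound of this kind for general distributions.

The closest results concern special families. If the hidden variables $h_j$ have a common symmetric stable law of index $\alpha$, the law of $\sum_j(u\cdot a_j)h_j$ depends only on $\sum_j|u\cdot a_j|^\alpha$. Such sums have sparsifiers of linear size for $\alpha=2$ (Batson et al., 2012) and $\alpha=1$ (Reis and Rothvoss, 2026, improving Talagrand, 1990). Daskalakis et al. (2015) approximate sums of random coordinate vectors by a discretized gaussian plus polynomially many terms. Jambulapati et al. (2024) sparsify sums of nonnegative, essentially symmetric losses that satisfy growth conditions. Distribution functions lead instead to bounded, signed, one-sided terms, with free thresholds and unrestricted scales.

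Sections 2 and 3 define the models and state the results. Section 4 constructs the reduced model, and Section 5 proves the lower bound. Sections 6 and 7 give open problems and conclusions.

## 2 Linear causal models

By the reduction of Hoyer et al. (2006), it is enough to consider canonical models. The observed vector $x\in\mathbb R^n$ satisfies
$$x=Bx+\sum_{j=1}^m a_jh_j+e+\mu, \tag{1}$$
where $\mu$ is a vector of constants and:

1. The matrix $B$ of connection strengths describes an acyclic graph.
2. The hidden variables $h_j$ and the disturbances $e_i$ are independent, non-gaussian and continuous (they have no atoms).
3. Each $a_j\in\mathbb R^n$ has at least two non-zero entries, and no two $a_j$ are proportional.

We do not require any moments to exist. When variances exist, the $h_j$ may be standardized as usual, and this will also be true of the reduced model.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $|\cdot|$ is the Euclidean norm, and $0<\varepsilon<1/2$.

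## 3 Approximately equivalent models

Consider a model with one confounder for each pair of observed variables. Let each confounder be close to 1 with probability $1/n$ and negligible otherwise. No two of the vectors $a_j$ are nearly proportional, so none can be merged. All the confounders are equally weak, yet together they matter, and their sum is far from gaussian. The natural remedy is to keep a few of them and let those fire more often.

Accordingly, a *thinning* of (1) is obtained by deleting some hidden variables, changing the distributions of the remaining ones, and changing $\mu$. The matrix $B$, the disturbances and the surviving $a_j$ are left alone. In particular, a thinning of a stable (faithful) model is stable.

A *$k$-event* is a subset of $\mathbb R^n$ described by at most $k$ linear inequalities, strict or not, joined by "and" and "or". An inequality used twice counts twice. Put
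$$d_k(X,Y)=\sup_{E\text{ a }k\text{-event}}|P(X\in E)-P(Y\in E)|.$$
This distance does not increase when the same affine map is applied to both vectors, or the same independent vector is added to both.

Two models are *$(k,\varepsilon)$-equivalent* if their observed vectors are within $\varepsilon$ in $d_k$ under every intervention $\mathrm{do}(x_J=v)$, including the empty one. For $\varepsilon=0$ this is the observational and causal equivalence of Hoyer et al.

**Theorem 1.** *Every canonical model with $n$ observed variables has a $(k,\varepsilon)$-equivalent canonical thinning with at most*
$$C\,n\,k^{10}\varepsilon^{-6}\log^6(nk/\varepsilon)$$
*hidden variables.*

Thus one small model reproduces the joint distribution function of any $k$ linear outcomes in all experiments at once. With $k=n$, polynomially many hidden variables reproduce the full joint distribution function.

**Theorem 2.** *Let $n\ge2$, $k\ge1$ and $\varepsilon\le10^{-4}$. There is a canonical model with $n$ observed variables such that every latent variable LiNGAM model whose observational distribution is within $\varepsilon$ of it in $d_k$ has at least $10^{-4}nk/\varepsilon$ hidden variables.*

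The number of hidden variables needed in the worst case is therefore $n(k/\varepsilon)^{\Theta(1)}$, up to logarithmic factors. Letting $k$ grow shows that for total variation distance there is no bound at all, even when $n=2$.

The thinning is constructed as follows.

---

**Algorithm T:** Given a canonical model, $k$ and $\varepsilon$, returns an approximately equivalent thinning

1. Set aside a small group of hidden variables, so that no other one is individually important in any direction.
2. Replace the others by finitely many types of shock, each occurring a Poisson number of times.
3. Remove a constant fraction of the infrequent types and adjust the rates of the rest. Repeat until few remain.
4. Replace the very frequent types by a few of them with nearly the same covariance, and correct the mean.
5. Collect the shocks along each $a_j$ into one hidden variable.

---

## 4 Model reduction

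This section proves Theorem 1. Step 2 follows the classical method of accompanying laws (see Arak and Zaitsev, 1988). Repeated halving goes back to Talagrand (1990), and we carry it out by partial colouring as in Reis and Rothvoss (2020). Removing successive spanning sets is borrowed from graph sparsification (Koutis and Xu, 2016). Separating large from small coordinates of a truncated loss appears in Clarkson et al. (2019).

Write $q(v)=\min(v^2,1)$. We use four known facts.

**(F1)** (Esseen, 1968.) For independent real variables $V_j$ with independent copies $V_j^*$,
$$\sup_tP\Big(\Big|\sum_jV_j-t\Big|\le1\Big)\le C\Big(\sum_j\mathbb E\,q(V_j-V_j^*)\Big)^{-1/2}.$$

**(F2)** (Batson et al., 2012.) Let $\Sigma=\sum_iy_iy_i^T$ with $y_i\in\mathbb R^n$, and let $t>1$. There are $s_i\ge0$, at most $\lceil tn\rceil$ of them non-zero, with
$$\Sigma\preceq\sum_is_iy_iy_i^T\preceq\Big(\frac{\sqrt t+1}{\sqrt t-1}\Big)^2\Sigma.$$

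**(F3)** (Dual Sudakov inequality; Ledoux and Talagrand, 1991, (3.15).) Given $N\ge2$ vectors $\gamma_i$ of norm at most 1, a Euclidean ball of radius $\rho$ can be partitioned into at most $\exp(C\rho^2\theta^{-2}\log N)$ sets, on each of which every function $z\mapsto\gamma_i\cdot z$ varies by at most $\theta$.

**(F4)** (Rothvoss, 2014, Theorem 8.) Let $N\ge C$, and let $H\subseteq\mathbb R^N$ be a subspace of codimension at most $cN$. Every closed symmetric convex subset of $H$ with standard gaussian measure at least $1/2$ in $H$ contains a point of $[-1,1]^N$ with at least $cN$ coordinates equal to $\pm1$.

### 4.1 Reduction to smooth tests

Let $X=\sum_ja_jh_j$. Under any intervention, $x$ is an affine function of $X+e+\mu$, determined by $B$ and the intervention. So it suffices to approximate $X$ in $d_k$ by a shifted sum along a few of the $a_j$. We achieve error $C\varepsilon$, and rescaling $\varepsilon$ then gives the theorem. By working in their span, we may assume that the $a_j$ span $\mathbb R^n$.

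Each direction will be examined at its own scale. Put
$$K=(k/\varepsilon)^2,\qquad D_j(s)=\mathbb E\,q\big(s(h_j-h_j^*)\big),\qquad U=\Big\{u:\sum_jD_j(u\cdot a_j)\le K\Big\}.$$
Each $D_j$ is continuous and increases from 0 towards 1 as $|s|$ grows.

Every linear inequality can be written as $u\cdot x\le t$ or $u\cdot x<t$ with
$$u\in U,\qquad P(|u\cdot X-t|\le1)\le C/\sqrt K. \tag{2}$$
To see this for $u\ne0$, multiply the inequality by a positive number. If some multiple makes $\sum_jD_j(u\cdot a_j)=K$, use (F1). Otherwise all multiples lie in $U$, and a large one works because $u\cdot X$ has no atoms. For $u=0$ take $t=\pm2$.

Fix a smooth $f:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Given an and/or formula with at most $k$ inputs, numbered from left to right, let $F(v)$ be the probability that it is true when its inputs are independently true with probabilities $f(v_1),f(v_2),\dots$. Let $\mathcal F$ consist of these functions on $\mathbb R^k$ together with $\psi(v_1)$, where $\psi$ is a fixed smooth function with $q\le\psi\le\min(2q,1)$. Then:

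- $\mathcal F$ has at most $C^k$ members, all with values in $[0,1]$.
- Their partial derivatives of order at most four are bounded by $C$.
- They are unchanged when any coordinate is clipped to $[-1,1]$.

A *test* is a function $\phi(x)=F(\mathbf ux+\tau)$, where $F\in\mathcal F$, $\tau\in\mathbb R^k$, and the matrix $\mathbf u$ has rows $u_1,\dots,u_k\in U$. Translates of tests are tests. Let $\Delta(X,Y)$ be the supremum of $|\mathbb E\phi(X)-\mathbb E\phi(Y)|$ over all tests.

Write the inequalities of a $k$-event as in (2). Since the formula is monotone, the indicator of the event lies between the tests with $\tau_l=1-t_l$ and $\tau_l=-t_l$. These agree unless some $|u_l\cdot x-t_l|\le1$. Hence, for our $X$ and any $Y$,
$$d_k(X,Y)\le\Delta(X,Y)+C\varepsilon. \tag{3}$$

For a finite measure $\nu$, let $Z_\nu$ be the sum of the points of a Poisson process with intensity $\nu$. For any vector $z$,
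$$\Delta(Z_\nu,Z_{\nu'}+z)\le\sup_\phi\Big|\int(\phi(y)-\phi(0))\,d(\nu'-\nu)(y)+z\cdot\nabla\phi(0)\Big|. \tag{4}$$
Indeed, put $W_t=Z_{(1-t)\nu+t\nu'}+tz$. The derivative of $\mathbb E\phi(W_t)$ is the expectation of the expression inside the absolute value, evaluated for the test $\phi(W_t+\cdot)$. We write $\|\nu'-\nu\|$ for the right side of (4) with $z=0$.

### 4.2 The individually important variables

**Lemma 1.** *Among any vectors $y_1,\dots,y_N\in\mathbb R^n$ there is a set $S$ of at most $10n$ indices such that $\Sigma_S=\sum_{b\in S}y_by_b^T$ satisfies*
$$y_iy_i^T\preceq\Sigma_S\ \text{ for all }i,\qquad\sum_iy_iy_i^T\preceq9\lceil N/n\rceil\,\Sigma_S.$$

We call $S$ a *dominating set*. The two properties are known separately (Hazan and Karnin, 2016; Avron and Boutsidis, 2013), and we include a short proof.

*Proof.* Assume $N>2n$. Working in the span of the vectors, choose $2n$ indices that maximize $\det\Sigma_S$. Put $\ell_i=y_i^T\Sigma_S^{-1}y_i$. Exchanging $b\in S$ for $i\notin S$ multiplies the determinant by
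$$(1+\ell_i)(1-\ell_b)+(y_i^T\Sigma_S^{-1}y_b)^2.$$
Since $\sum_{b\in S}\ell_b\le n$, some $\ell_b\le1/2$. Maximality gives $\ell_i\le1$, which is the first property.

Next split the indices into $n$ groups of size at most $\lceil N/n\rceil$, and append to $y_i$ the coordinate vector of its group. Apply (F2) in $\mathbb R^{2n}$ with $t=4$. At most $8n$ weights are non-zero, and the appended coordinates force $s_i\le9\lceil N/n\rceil$. The support of the weights therefore has the second property. Take the union of the two sets. ∎

Let $\delta=\varepsilon/(16k^4K)$, and choose $\rho_j>0$ with $D_j(\rho_j)=\delta$. Since $q(\lambda v)\ge q(\lambda)q(v)$, we have
$$D_j(s)\ge\delta\,q(s/\rho_j).$$
From the vectors $a_j/\rho_j$, successively remove $\lfloor K/\delta\rfloor+1$ dominating sets, each chosen among the vectors still present. Their union $J_0$ has at most $Cnk^8\varepsilon^{-5}$ elements. These hidden variables are kept unchanged. If no others remain, we are done.

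For $u\in U$ we have $\sum_jq(u\cdot a_j/\rho_j)\le K/\delta$, so one of the removed sets contributes less than 1 to this sum. No term of that set is truncated, and the first property of Lemma 1 gives
$$|u\cdot a_j|\le\rho_j\qquad(u\in U,\ j\notin J_0). \tag{5}$$

### 4.3 Replacing the other variables by shocks

We need a centring of each $h_j$, $j\notin J_0$, that works in all directions. Let $m_j$ be a median of $h_j$. The symmetrization inequality $P(|h_j-m_j|\ge t)\le2P(|h_j-h_j^*|\ge t)$ gives $\mathbb E\,q(s(h_j-m_j))\le2D_j(s)$.

Let $\chi$ denote clipping to $[-1,1]$, and put $V=\rho_j(h_j-m_j)$. For $|z|\le1$,
$$|\mathbb E\chi(V-z)+z|\le\mathbb E\min(|V|,2)\le2\sqrt{2\delta}.$$
So $\mathbb E\chi(V-z)$ vanishes at some $z$ with $|z|\le4\sqrt\delta$. Set $\xi_j=h_j-m_j-z/\rho_j$. For $|s|\le\rho_j$,
$$\mathbb E\chi(\rho_j\xi_j)=0,\qquad\mathbb E\,q(s\xi_j)\le4D_j(s)+32\delta s^2/\rho_j^2\le36D_j(s). \tag{6}$$

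Fix the $F$ and $\mathbf u$ of a test. Put $s=\mathbf ua_j$ and $T_jG(\tau)=\mathbb E\,G(\tau+s\xi_j)-G(\tau)$. By (5), $|s_l|\le\rho_j$. If $G$ and its partial derivatives of order at most two are bounded by 1, then for all real $\xi$,
$$\Big|G(\tau+s\xi)-G(\tau)-\frac{\chi(\rho_j\xi)}{\rho_j}\,s\cdot\nabla G(\tau)\Big|\le3k\sqrt{q(\rho_j\xi)}\sum_l\sqrt{q(s_l\xi)}.$$
For $|\rho_j\xi|\le1$ this follows from Taylor's theorem. For $|\rho_j\xi|>1$, change one coordinate at a time and use $|s_l|/\rho_j\le\sqrt{q(s_l\xi)}$.

By (6) and Cauchy–Schwarz,
$$|T_jG|\le\beta_j:=Ck\sqrt\delta\sum_l\sqrt{D_j(s_l)}.$$
Since $T_j$ commutes with differentiation, applying this twice gives $|T_j^2F|\le C\beta_j^2$.

Adding $a_j\xi_j$ acts on $F$ as $1+T_j$. Adding a Poisson(1) number of independent copies of it acts as $e^{T_j}$. All these operators commute and are contractions in the supremum norm, and
$$e^{T_j}-(1+T_j)=\int_0^1(1-t)\,e^{tT_j}T_j^2\,dt.$$
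Replacing the variables one at a time therefore changes the expected test value by at most $C\sum_j\beta_j^2\le Ck^4\delta K\le C\varepsilon$.

Let $\nu$ be the sum of the laws of the $a_j\xi_j$, $j\notin J_0$. We have shown that, for a constant vector $\mu_0$,
$$\Delta\Big(X,\ \mu_0+\sum_{j\in J_0}a_jh_j+Z_\nu\Big)\le C\varepsilon. \tag{7}$$

By (6), $\int q(u\cdot y)\,d\nu\le36K$ for $u\in U$. Because $\psi(u\cdot x)$ is a test, every finite measure $\nu'$ with $\|\nu'-\nu\|\le1$ satisfies
$$\int q(u\cdot y)\,d\nu'(y)\le73K\qquad(u\in U). \tag{8}$$

Finally, a test has total variation at most $Ck$ along any line. Replace the law of each $\xi_j$ by a finitely supported law whose distribution function is uniformly close enough to it. This gives a measure $\nu_0$ with $\|\nu_0-\nu\|\le\varepsilon$ and finitely many atoms, all on the lines $\mathbb Ra_j$, $j\notin J_0$.

### 4.4 Removing a constant fraction of the shocks

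Two things make this step delicate. The values $u\cdot y_i$ can be arbitrarily large, and small changes of many rates can add up to a large drift. We show that the large values are governed by few parameters, and we cancel the remaining drift by $n$ linear constraints.

**Lemma 2.** *Let $N\ge C\max(n,k)$, $y_1,\dots,y_N\in\mathbb R^n$, $\omega_i\in[1,2]$ and $M\ge1/N$. There is $\sigma\in[-1,1]^N$, with at least $cN$ entries equal to $-1$, such that*
$$\Big|\sum_i\sigma_i\omega_i\big(F(\tau+\mathbf uy_i)-F(\tau)\big)\Big|\le Ck^2M\sqrt{n/N}\,\log^{3/2}N \tag{9}$$
*for all $F\in\mathcal F$, all $\tau\in\mathbb R^k$, and all $\mathbf u$ with $\sum_{i,l}q(u_l\cdot y_i)\le M$.*

*Proof.* We may assume $M\le kN$. Successively remove $r=\lfloor N/(20n)\rfloor$ dominating sets. The set $I$ of remaining indices has at least $N/2$ elements. Put $\kappa=M/r$, so that $N^{-2}\le\kappa\le N^2$.

*Decomposition.* For each admissible triple $(F,\tau,\mathbf u)$, select a removed set $S$ with $\sum_{b\in S}\sum_lq(u_l\cdot y_b)\le\kappa$. Let $A$ consist of those $b\in S$ with $|u_l\cdot y_b|>1$ for some $l$. Then $|A|\le\kappa$.

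For $i\in I$ and $b\in S$, put $\gamma_{ib}=y_b^T\Sigma_S^+y_i$, where $\Sigma_S^+$ is the pseudoinverse. By Lemma 1,
$$y_i=\sum_{b\in S}\gamma_{ib}y_b,\qquad|\gamma_i|\le1,\qquad\sum_{i\in I}\gamma_i\gamma_i^T\preceq Cr\,\mathrm{Id}.$$
Split $\mathbf uy_i=v_i+t_i$, where
$$v_i=\sum_{b\in A}\gamma_{ib}\,\mathbf uy_b,\qquad t_i=\sum_{b\in S\setminus A}\gamma_{ib}\,\mathbf uy_b.$$
Since $\sum_{b\in S\setminus A}|\mathbf uy_b|^2\le\kappa$, we have
$$|t_i|^2\le\kappa,\qquad\sum_{i\in I}|t_i|^2\le CM. \tag{10}$$

Define
$$\Psi_i=F(\tau+v_i+t_i)-F(\tau)-\nabla F(\tau)\cdot t_i,\qquad H=\Big\{\sigma\in\mathbb R^I:\sum_i\sigma_i\omega_iy_i=0\Big\}.$$
We take $\sigma\in H$, extended by zero outside $I$. As $t_i$ is a linear function of $y_i$, the sum in (9) then equals $\sum_{i\in I}\sigma_i\omega_i\Psi_i$.

*Size of the vectors $\Psi$.* Put $R=k^{3/2}\sqrt M$ and $\theta_0=\min(1,\sqrt\kappa)$. We always have
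$$|\Psi_i|\le C\sum_l\Big(\sqrt{q(u_l\cdot y_i)}+|t_{il}|\Big).$$
If $\kappa<1$, then $A$ is empty, and Taylor's theorem gives $|\Psi_i|\le Ck|t_i|^2\le Ck\sqrt\kappa\,|t_i|$. With (10), these bounds give $|\Psi|\le CR\theta_0$ for every $\kappa$.

*Covering.* Let $N^{-2}\le\theta\le\theta_0$. We claim that the vectors $\Psi$ can be covered by $\exp(Ck\kappa\theta^{-2}\log N)$ sets of diameter at most $CR\theta$. Classify the triples by the following data.

(a) The function $F$ and the sets $S$ and $A$. There are at most $C^kN^{C(1+\kappa)}$ possibilities.

(b) The positions of all the numbers $\tau_l$ and $\tau_l+v_{il}$ relative to the points of a grid of mesh $N^{-10}$ in $[-2N,2N]$. For fixed $l$, these numbers are linear forms in the $1+|A|$ parameters $\tau_l$ and $u_l\cdot y_b$, $b\in A$. Their positions are determined by a face of an arrangement of at most $N^C$ hyperplanes in that parameter space. Over all $l$ there are at most $N^{Ck(1+\kappa)}$ possibilities.

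(c) For each $l$, write $t_{il}=\gamma_i\cdot z_l$, where $z_l$ has entries $u_l\cdot y_b$ on $S\setminus A$ and zero on $A$. Then $|z_l|\le\sqrt\kappa$, and we record the set containing $z_l$ in the partition from (F3). There are at most $\exp(Ck\kappa\theta^{-2}\log N)$ possibilities.

Since $1+\kappa\le2\kappa/\theta^2$, the number of classes is as claimed.

Take two triples in one class, and mark the second by primes. In $\Psi_i'$, first replace $\tau'+v_i'$ by $\tau+v_i$ and $\tau'$ by $\tau$. Each coordinate either moves by at most $N^{-10}$ or stays beyond the same end of the grid. The latter has no effect, by the clipping property and $|t_i'|\le N$. Thus $\Psi_i'$ changes by at most $CN^{-7}$, and the vector $\Psi'$ changes by at most $CR\theta$.

Next move $t_i'$ to $t_i$ along a segment. At a point $t$ of this segment, each coordinate of $\nabla F(\tau+v_i+t)-\nabla F(\tau)$ is bounded by
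$$C\sum_l\Big(\sqrt{q(u_l\cdot y_i)}+|t_{il}|+|t_{il}'|\Big).$$
By (c), $\sum_l|t_{il}-t_{il}'|\le k\theta$. So by (10) the vector changes by at most $Ck\theta\sqrt{kM}=CR\theta$. This proves the claim.

*Choice of $\sigma$.* Let $g$ be standard gaussian in $H$. The increments of the process $\sum_ig_i\omega_i\Psi_i$ have standard deviation at most $2|\Psi-\Psi'|$. Apply Dudley's chaining over the $O(\log N)$ dyadic values of $\theta$ between $\theta_0$ and $N^{-2}$. Each level, including the first, contributes at most
$$CR\theta\sqrt{k\kappa\theta^{-2}\log N}=CR\sqrt{k\kappa\log N}.$$
The remainder contributes at most $CRN^{-2}\,\mathbb E|g|\le CR\sqrt\kappa$. Therefore
$$\mathbb E\sup_\Psi\Big|\sum_ig_i\omega_i\Psi_i\Big|\le CR\sqrt{k\kappa}\,\log^{3/2}N\le Ck^2M\sqrt{n/N}\,\log^{3/2}N.$$

By Markov's inequality, the closed symmetric convex set of all $\sigma\in H$ satisfying (9), with a suitable $C$, has gaussian measure at least $1/2$. The codimension of $H$ is at most $n$, so (F4) applies. Changing the sign of $\sigma$ if necessary, at least $cN$ entries equal $-1$. ∎

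### 4.5 Assembling the model

Put
$$\Lambda=100\,k^{12}\varepsilon^{-8},\qquad N_*=C_1nk^{10}\varepsilon^{-6}\log^6(nk/\varepsilon),$$
where $C_1$ is a large absolute constant. Call an atom *heavy* if its weight exceeds $\Lambda$, and *light* otherwise. Starting from $\nu_0$, perform the following round as long as the number $N$ of light atoms exceeds $N_*$.

First delete the atoms of weight below $N^{-2}$. This changes the measure by at most $1/N$ in $\|\cdot\|$. Since $\Lambda\le N^2$, the other light atoms fall into $L\le C\log N$ classes, with weights in dyadic intervals $[w,2w)$.

To each class with $N'\ge N/(2L)$ atoms, apply Lemma 2 with $M=73kK/w$ and with $\omega_i$ equal to the weight divided by $w$. Then multiply the weights by $1+\sigma_i$. The conditions $N'\ge C\max(n,k)$ and $M\ge1/N'$ hold for large $C_1$, because $M\ge0.73\,k^{-9}\varepsilon^6$.

If (8) holds at the start of the round, every test is admissible in Lemma 2. The round then changes the measure by at most
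$$\frac1N+L\cdot Ck^3K\sqrt{nL/N}\,\log^{3/2}N\le Ck^3K\sqrt{n/N}\,\log^3N.$$

The untreated classes hold at most $N/2$ atoms, and heavy atoms are never altered. So each round removes a constant fraction of the light atoms. The successive values of $N$ decrease geometrically, and the changes sum to at most
$$Ck^3K\sqrt{n/N_*}\,\log^3N_*\le\varepsilon$$
for large $C_1$. By induction, every measure along the way is within $2\varepsilon\le1$ of $\nu$, so (8) does hold throughout. We end with at most $N_*$ light atoms.

Now consider the heavy atoms $y_i$, with weights $w_i$. Put $\eta=k^{-5}\varepsilon^3$ and $\Gamma=\sum_iw_iy_iy_i^T$. By (8), for $u\in U$,
$$|u\cdot y_i|\le\eta,\qquad u^T\Gamma u\le73K.$$
By (F2) there are weights $w_i'\ge0$, at most $Cn/\eta^2$ of them non-zero, with $\Gamma\preceq\sum_iw_i'y_iy_i^T\preceq(1+\eta)\Gamma$.

Apply (4) with the shift $z=\sum_i(w_i-w_i')y_i$, and expand the test at zero. The linear terms cancel. The quadratic terms contribute at most $Ck^2\eta K$, and the remainder contributes at most
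$$C\sum_i(w_i+w_i')\Big(\sum_l|u_l\cdot y_i|\Big)^3\le Ck^3\eta K=C\varepsilon.$$

The final measure $\nu_1$ has at most $CN_*$ atoms, all on the lines $\mathbb Ra_j$, $j\notin J_0$. Grouping them by line gives $Z_{\nu_1}=\sum_{j\in J_1}a_j\zeta_j$, where $|J_1|\le CN_*$ and the $\zeta_j$ are independent compound Poisson variables with bounded jumps.

Let $h_j'$ be $\zeta_j$ plus an independent uniform variable on $[-\alpha,\alpha]$. By (5) this changes each test by at most $Ck\alpha\sum_{j\in J_1}\rho_j$, which is below $\varepsilon$ for small $\alpha$. Each $h_j'$ is continuous and has all moments. It is non-gaussian, because its characteristic function has zeros.

Combining these estimates with (3) and (7), there is a constant vector $\mu_1$ such that
$$d_k\Big(X,\ \mu_1+\sum_{j\in J_0}a_jh_j+\sum_{j\in J_1}a_jh_j'\Big)\le C\varepsilon.$$
This proves Theorem 1. ∎

## 5 Limits of the reduction

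To prove Theorem 2, we use a system that is usually quiet and is occasionally hit by a shock in a random direction. A model with few hidden variables must confine single shocks to a few lines, and a few thin slabs can detect this.

### 5.1 The model

Choose $p$ with $e^{-2p}=0.9$. Let $G$ be standard gaussian in $\mathbb R^n$, let $\nu$ now be $p$ times its law, and put $X_\eta=\eta G+Z_\nu$ with independent summands. The number $\eta>0$ will be small in terms of $n$, $k$ and $\varepsilon$.

For every $\eta$ there is a canonical model within $\varepsilon$ of $X_\eta$ in $d_k$. Indeed, the $k$-events form a Vapnik–Chervonenkis class. So a large gaussian sample $a_1,\dots,a_m$ gives a measure $\nu'=(p/m)\sum_j\delta_{a_j}$ within $\varepsilon/2$ of $\nu$ on every $k$-event. Almost surely the $a_j$ have no zero entries and no two are proportional. The proof of (4), applied to indicators with $z=0$, gives $d_k(Z_\nu,Z_{\nu'})\le\varepsilon/2$.

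Now $Z_{\nu'}=\sum_ja_jP_j$ with independent Poisson variables $P_j$. Add small independent uniform variables to the $P_j$ and to the coordinates of $\eta G$. Because $\eta G$ has a density, the law of $\eta G+Z_{\nu'}$ changes arbitrarily little in total variation. The result is a canonical model with $B=0$.

### 5.2 The bound

A competing model with $m'$ hidden variables has observed vector $Y=\mu'+\sum_{j=1}^Ny_j\zeta_j$, with unit vectors $y_j$, independent $\zeta_j$ and $N\le n+m'$. It satisfies $d_k(X_\eta,Y)\le2\varepsilon$. We may assume $N\le N_0:=nk/\varepsilon$, since otherwise the bound holds.

Subtract independent copies to obtain $\tilde X$ and $\tilde Y=\sum_jy_j\tilde\zeta_j$. The $\tilde\zeta_j$ are symmetric, and $d_k(\tilde X,\tilde Y)\le4\varepsilon$. The law of $\tilde X$ is that of $\sqrt{2\eta^2+P}\,G$, where $P$ is Poisson and vanishes with probability $0.9$.

Put $k'=\max(1,\lfloor k/2\rfloor)$ and
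$$s_1=\eta^{4/5},\qquad s_2=\eta^{3/5},\qquad s_3=\eta^{2/5}.$$
Let $E$ be a non-empty union of at most $k'$ slabs $\{|u\cdot y|\le s\}$, with unit normals $u$ and half-width $s\in[s_1,N_0s_3]$. As $\eta\to0$, $P(\tilde X\in E)\to0.9$ uniformly over such sets. The set $E$ is a $k$-event if $k\ge2$, and a difference of two nested halfspaces if $k=1$. So for small $\eta$,
$$|P(\tilde Y\in E)-0.9|\le9\varepsilon. \tag{11}$$

We use (11) three times.

First, take one slab of half-width $s_1$ with a uniformly random normal. It contains a given point of norm above $s_2$ with probability at most $\varepsilon$, when $\eta$ is small. Hence
$$P(|\tilde Y|\le s_2)\ge0.9-10\varepsilon.$$
Lévy's inequality for independent symmetric vectors (Ledoux and Talagrand, 1991, Proposition 2.3) then gives
$$P\big(\max_j|\tilde\zeta_j|>s_2\big)\le2P(|\tilde Y|>s_2)\le1/2.$$

Second, take one slab of half-width $N_0s_3$. The vector $\tilde Y$ can leave it only if some $|\tilde\zeta_j|>s_3$. So the numbers $p_j=P(|\tilde\zeta_j|>s_3)$ sum to at least $1/20$.

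Third, let $T$ index the $\min(N,k'(n-1))$ largest $p_j$. Choose $k'$ unit normals so that each $y_j$, $j\in T$, is orthogonal to one of them. Let $E$ be the union of the corresponding slabs of half-width $N_0s_2$. It contains the ball of radius $s_2$.

For $j\in T$, consider the event that $|\tilde\zeta_j|>s_3$ while $|\tilde\zeta_i|\le s_2$ for all $i\ne j$. These events are disjoint, and each has probability at least $p_j/2$. On each of them $\tilde Y\in E$ and $|\tilde Y|\ge s_3-N_0s_2>s_2$. Therefore
$$0.9+9\varepsilon\ \ge\ P(\tilde Y\in E)\ \ge\ 0.9-10\varepsilon+\frac{|T|}{40N}.$$

Thus $|T|\le760\varepsilon N<N$, which forces $|T|=k'(n-1)\ge nk/6$. We conclude that
$$m'\ge\frac{nk}{4560\,\varepsilon}-n\ge10^{-4}\,\frac{nk}{\varepsilon}.$$
This proves Theorem 2. ∎

## 6 Future work

The exponents of $k$ and $\varepsilon$ in the two theorems do not match, and the upper bound is too large to guide the choice of model size in practice. It is also open whether the logarithms can be removed, as they can for gaussian and Cauchy hidden variables when $k=1$.

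The construction starts from a known model. It does not identify $B$, and it gives no efficient way of finding a small model from data. It does show that a search over models with nearly linearly many hidden variables always has an accurate solution, so algorithms for that regime are of particular interest.

## 7 Conclusions

Exact simplification of a latent variable LiNGAM model can leave arbitrarily many confounders. We have shown that, at any fixed accuracy, a number nearly linear in the number of observed variables reproduces the probability of every event of bounded complexity, in observation and under all interventions. The reduced model keeps all connection strengths among the observed variables and uses only confounding directions present in the original. The dependence on the number of observed variables is optimal up to logarithmic factors.

## References

- T. V. Arak and A. Yu. Zaitsev (1988). *Uniform Limit Theorems for Sums of Independent Random Variables.* Proc. Steklov Inst. Math. 174.
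- H. Avron and C. Boutsidis (2013). Faster subset selection for matrices and applications. *SIAM J. Matrix Anal. Appl.* 34.
- J. Batson, D. Spielman and N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- K. Clarkson, R. Wang and D. Woodruff (2019). Dimensionality reduction for Tukey regression. *ICML.*
- H. Dai, I. Albrecht, P. Spirtes and K. Zhang (2026). Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models. arXiv:2603.04780.
- C. Daskalakis, G. Kamath and C. Tzamos (2015). On the structure, covering, and learning of Poisson multinomial distributions. *FOCS.*
- J. Eriksson and V. Koivunen (2004). Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Process. Lett.* 11.
- C. G. Esseen (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* 9.
- E. Hazan and Z. Karnin (2016). Volumetric spanners: an efficient exploration basis for learning. *JMLR* 17.
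- P. O. Hoyer, S. Shimizu and A. J. Kerminen (2006). Estimation of linear, non-gaussian causal models in the presence of confounding latent variables. arXiv:cs/0603038.
- A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford (2024). Sparsifying generalized linear models. *STOC*; arXiv:2311.18145.
- I. Koutis and S. C. Xu (2016). Simple parallel and distributed algorithms for spectral graph sparsification. *ACM Trans. Parallel Comput.* 3.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces.* Springer.
- V. Reis and T. Rothvoss (2020). Linear size sparsifier and the geometry of the operator norm ball. *SODA.*
- V. Reis and T. Rothvoss (2026). Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147.
- T. Rothvoss (2014). Constructive discrepancy minimization for convex sets. *FOCS*; arXiv:1404.0339.
- S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang (2020). Learning linear non-Gaussian causal models in the presence of latent variables. *JMLR* 21.
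- D. Schkoda, E. Robeva and M. Drton (2024). Causal discovery of linear non-Gaussian causal models with unobserved confounding. arXiv:2408.04907.
- M. Talagrand (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.* 108.
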